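# Exact ReLU Neural Control Barrier Functions Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural control barrier functions (NCBFs) are meant to certify safety in dimensions that grid-based methods cannot reach. Exact validity conditions are known for ReLU NCBFs, but they leave open whether a small network can satisfy them. This paper shows that one can, without convexity, compositional structure or a given controller. We consider a polynomial control-affine system, a safe region, an initial set and a certified terminal set, with the sets described by ReLU networks. Suppose that states in and around the initial set can reach the terminal set in $N$ control steps with margin $\delta$, through states at which the input can change the direction of motion. We construct an exactly valid ReLU NCBF that contains the initial set, in time polynomial in the dimension, the problem description, $N$ and $1/\delta$. The construction never searches for a safe input. It uses the nondifferentiable points of the network to guess a recovery plan, and stores the plan in the low-order digits of the state. Unless the polynomial hierarchy collapses, no such size bound holds for barrier–controller pairs, for networks of bounded depth, or for certificates checked on a grid. We also show that exact verification is $\Pi_2^p$-complete for affine systems with one input.

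## 1 Introduction

A control barrier function certifies safety by describing a set of safe states that the input can keep invariant [1]. Neural networks are a common choice for such functions [2], largely because they are expected to remain small as the state dimension grows. Universal approximation does not justify this expectation. Its size bounds are exponential in the dimension, and a function that is uniformly close to a barrier function need not be one.

Zhang, Wu, Vorobeychik and Clark [3] gave exact validity conditions for ReLU NCBFs. Their conditions refer to no particular controller, and they treat the *hinges*, where activation regions meet, by a separate test. They found that the state dimension dominates the cost of verification and left scalability open. A more basic question comes first: does a high-dimensional system have a small network that passes the exact test at all? There is reason for doubt, since finding a safe input is NP-hard while a small network is easy to evaluate.

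We show that the answer is yes for states that can be recovered in a bounded number of steps (Theorem 1). The hinge test asks only that *some* adjacent region admit an input, and a deep network can have exponentially many regions adjacent to one hinge. We assign one region to each recovery plan, so that the hinge acts as an existential quantifier. After leaving the hinge, the state is confined to thin channels whose positions encode the plan. The network reads the plan from the state and checks it. The same method converts any robust invariant set whose members have short witnesses into an exact NCBF (Theorem 2).

We then show that the distinctive features of [3] are needed for this result (Theorem 3). Under a standard complexity assumption, attaching a ReLU controller or bounding the depth forces superpolynomial size. The small size has a price: verification lies at the second level of the polynomial hierarchy, and a valid NCBF need not yield an efficient safe controller.

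**Related Work** Exact verification was accelerated in [4], and simplified for systems without inputs in [5]. Converse barrier theorems [6, 7] give existence without polynomial size bounds. The closest size bounds known to us are Grüne's for compositional Lyapunov functions [8] and those for optimal control problems with compositional and convex structure [9, 10]. They concern approximation, whereas our networks are exactly valid. Backup controllers [11] and predictive safety filters [12] describe recoverable sets implicitly, through a given policy or an online optimization. Reachability for ReLU networks is NP-complete [13], and discrete-time controlled invariance of a convex polytope is coNP-complete [14].

Several of our tools are borrowed. Witness certificates are modeled on symbolic abstractions [15], and chains of tubes appear in patchy feedback [16]. Bit extraction and folding by networks come from [17, 18], and covering space by $n+1$ shifted grids is classical. Signaling through low-order digits is an old device in decentralized control [19]. To our knowledge, the use of hinges as quantifiers and the resulting size bound are new.

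**Organization** Section 2 introduces the model and the network tools. Section 3 states the problem and the main results, and Section 4 gives the construction. Section 5 presents the lower bounds, and Section 6 concludes. All proofs are in Appendix A.

## 2 Model and Preliminaries

This section defines validity and then describes how a small network can represent a large union of polyhedra.

### 2.1 System Model and Safety Definition

We study the system
$$\dot x=F(x,u):=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U,$$
where $n\ge2$, the maps $f,g$ are locally Lipschitz, and $\mathcal U\subseteq[-1,1]^m$ is a polytope given by rational inequalities. We write $|\cdot|$ for the maximum norm and $B(x,r)$ for its closed balls. Let $\mathcal X=[-1,1]^n$ and $\mathcal U_\delta=\{u:B(u,\delta)\subseteq\mathcal U\}$. Time is scaled so that
$$|F(x,u)|\le1,\qquad |F(x,u)-F(x',u)|\le|x-x'|\qquad(x,x'\in\mathcal X,\ |u|\le1).\tag{1}$$

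The safe region is $\mathcal C=\{h\ge0\}$. For a ReLU network $b$, let $\mathcal D=\{b\ge0\}$, and let $b'(x;v)$ be the one-sided derivative of $b$ in direction $v$.

**Definition 1.** A ReLU network $b$ is a *valid NCBF* if $\mathcal D\subseteq\mathcal C$ and, for every $x$ with $b(x)=0$, some $u\in\mathcal U$ satisfies
$$b'(x;F(x,u))\ge0.\tag{2}$$

Inequality (2) says that $F(x,u)$ points into an activation region at $x$ on which $b$ does not decrease along it. These are the exact conditions of [3, Proposition 1]. By the viability theorem [20], from every state of $\mathcal D$ some measurable input then keeps the solution in $\mathcal D$ for as long as it exists.

### 2.2 Neural Network Background and Notation

Networks are feedforward, with activation $\sigma(t)=\max\{0,t\}$ and rational weights. The *size* of any object is its length in bits, so size bounds also limit the precision of the weights. We freely use maxima, minima and skip connections, which cost polynomial overhead.

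**Lemma 1.** *Networks for the following tasks can be constructed in polynomial time.*

1. *Evaluate a given Boolean circuit on inputs in $\{0,1\}$.*
2. *Multiply a real input from a given bounded interval by an integer supplied in binary.*
3. *For given $r$ (in unary) and $\rho\in(0,1/2)$, map $t\in\mathbb R$ to a guard $\Gamma(t)$ and $r$ further outputs. The guard is nonnegative exactly on the intervals $[a+\rho,a+1-\rho]$, $a=0,\dots,2^r-1$, and positive in their interiors. On each such interval the further outputs are the bits of $a$.*

For a spacing $\ell>0$, put $\theta=\ell/(2n+2)$ and define the shifted lattices
$$\mathcal L_i(\ell)=\ell\Big(\mathbb Z^n+\tfrac{i}{n+1}(1,\dots,1)\Big),\qquad i=0,\dots,n.$$
A lattice point $\xi$ has *core* $B(\xi,\ell/2-\theta)$ and *cell* $B(\xi,\ell/2-\theta/2)$.

The cores cover $\mathbb R^n$. Indeed, $x$ misses all cores of $\mathcal L_i$ only if one of its coordinates is at distance less than $\theta$ from $\ell(\mathbb Z+\frac12+\frac i{n+1})$. Each of the $n$ coordinates excludes at most one value of $i$.

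Applying Lemma 1(3) to each coordinate gives a *reader* for $\mathcal L_i(\ell)$. Its guard is nonnegative exactly on the cells in a bounded window that includes all cells meeting $\mathcal X$, and is positive in their interiors. On each of these cells, the reader outputs the bits that identify $\xi$.

We regard a polyhedron as a list of affine inequalities. A point is *strict* for it if all the inequalities hold strictly.

**Lemma 2.** *Consider a finite family of polyhedra in $\mathcal X$ and a rational $\zeta\in(0,1)$. Suppose a Boolean circuit maps each point $x'$ of the lattices $\mathcal L_i(\zeta)$ in the window to a list of members that includes every member meeting $B(x',\zeta)$. Then one can construct, in time polynomial in the sizes of the circuit and $\zeta$, a network that is nonnegative exactly on the union of the family and positive at every strict point of a member.*

## 3 Problem Formulation and Existence Results

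We first state the synthesis problem and its solution. We then give the more general theorem from which the solution follows.

### 3.1 Problem Formulation

An *instance* consists of the following data.

- Polynomials $f,g$, listed by monomials with rational coefficients, and a degree bound $\nu\ge1$ in unary.
- The polytope $\mathcal U$ and a $1$-Lipschitz ReLU network $h$.
- A ReLU network $b_0$, defining the initial set $\mathcal X_0=\{x\in\mathcal X:b_0(x)\ge0\}$.
- A valid NCBF $b_Z$, defining the terminal set $\mathcal Z=\{b_Z\ge0\}$. A small invariant polytope around an equilibrium is a typical choice.
- A horizon $N\ge1$ and a margin $\delta\le1/(n+m)$, which is a power of two with $\mathcal U_\delta\ne\emptyset$.

We scale time so that the absolute coefficients in each row of $[f\ g]$ sum to at most $1/(6\nu)$. This implies (1), and $N$ is measured in these units.

Let $\kappa(x)$ be the largest absolute value of a $2\times2$ minor of $[f(x)\ g(x)]$. It is positive exactly when the velocities $F(x,u)$, $|u|\le1$, are not all parallel. Define
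$$M(x)=\min\{h(x),\ 1-|x|,\ \kappa(x)\},$$
which is $1$-Lipschitz on $\mathcal X$. We require $M\ge\delta$ on $\mathcal X_0$.

**Definition 2.** An *$N$-step input* takes values in $\mathcal U_\delta$ and is constant on each of $N$ consecutive intervals of length at most one. A state is *recoverable* if, under some $N$-step input, its trajectory satisfies $M\ge\delta$ throughout and ends with $b_Z\ge\delta$. An instance is *recoverable* if every $x\in\mathcal X$ with $b_0(x)\ge-\delta$ is recoverable.

The recovering inputs are not part of the instance, and they may depend on the state in any way.

**Problem 1.** Given a recoverable instance, construct a valid NCBF of polynomial size with $\mathcal X_0\subseteq\mathcal D$.

### 3.2 Exact NCBFs of Polynomial Size

**Theorem 1.** *There is an algorithm that takes an instance of size $S$, runs in time polynomial in $S$, $N$ and $1/\delta$, and returns a ReLU network $b$ with*
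$$\mathcal X_0\cup\mathcal Z\subseteq\mathcal D\subseteq\mathcal C.$$
*If the instance is recoverable, then $b$ is a valid NCBF, and (2) can be satisfied strictly at every zero of $b$ outside $\mathcal Z$.*

The polynomial is the same for all $n$ and $m$. One consequence is that uniform approximation suffices for exact certification. Let $V(x)$ be the supremum, over $N$-step inputs, of the smaller of $\min_tM(x(t))$ and the final value of $b_Z$.

**Corollary 1.** *If a ReLU network $\tilde V$ satisfies $|\tilde V-V|<\delta$ on $\mathcal X$, then a valid NCBF containing $\{x\in\mathcal X:V(x)\ge4\delta\}$ can be computed from it in polynomial time.*

This is Theorem 1 with $b_0=\tilde V-3\delta$. Nothing is assumed about the derivatives of $\tilde V$.

The condition on $\kappa$ holds wherever $g$ has rank at least two or the drift is transversal to an input direction. Both controlled benchmarks of [3] have $\kappa$ bounded away from zero. Any system acquires this property when two integrators with their own inputs are appended, although the NCBF then depends on the two added states.

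The next example shows the role of hinges.

**Example:** Let $\dot x_1=1$ and $\dot x_2=u$ with $|u|\le1$. Given a circuit on $q$-bit integers $a$, put
$$\mathcal D=\{|x_2|\le-x_1\}\ \cup\bigcup_{a\text{ accepted}}\big\{2^{-q}(a+\tfrac14)x_1\le x_2\le2^{-q}(a+\tfrac34)x_1\big\}.$$
A trajectory that stays in the left wedge reaches the origin, and can continue only along an accepted slope. Hence $\mathcal D$ is controlled invariant exactly when the circuit accepts something. A small network can describe $\mathcal D$ without knowing whether this is so, by reading $a$ from the slope and running the circuit.

### 3.3 Witness Certificates

In this subsection and in Section 4, the dynamics need only satisfy (1). Keep $\mathcal U$, $\delta$ and $b_Z$ as above, and set
$$K=2^{12}\delta^{-7},\qquad A_k=(100K^2)^k\quad(0\le k\le4),\qquad\Lambda=10A_4.$$
Let the time step $\varepsilon\le1/\Lambda$ be a power of two, and let $G=\varepsilon^2\mathbb Z^n\cap\mathcal X$. The step may be exponentially small.

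**Definition 3.** A *witness certificate* with margin $\delta$ consists of $\varepsilon$ and three Boolean circuits.

- The first maps $z\in G$ to a rational affine map $F_z(u)=f_z+g_zu$ with $|F_z(u)|\le1$ and $|F_z(u)-F(z,u)|\le\varepsilon$ for $|u|\le1$.
- The second declares some points of $G$ *initial*.
- The third reads a $q$-bit *label* $a=(z,u,w)$, where $z\in G$, $u$ is a rational input and $w$ is a string. It rejects the label, or accepts it as *final* or *nonfinal*.

A point $z\in G$ is *certified* if it is the first component of an accepted label. It is *regular* if $B(z,3\varepsilon)\subseteq\mathcal C\cap\mathcal X$ and $[f_z\ g_z]$ has a $2\times2$ minor of absolute value at least $\delta$. For a label $a=(z,u,w)$, let
$$B_a=B(z+\varepsilon F_z(u),\Lambda\varepsilon^2)$$
be the enlarged Euler step. We use three conditions.

- **(W1)** Initial and certified points are regular, and accepted labels have $u\in\mathcal U_\delta$.
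- **(W2)** If $a$ is accepted as final, then $B_a\subseteq\mathcal Z$. If it is accepted as nonfinal, then every point of $G\cap B_a$ is certified.
- **(W3)** Every initial point is certified.

Let $\mathcal X_I$ be the set of $x$ such that all points of $\varepsilon^2\mathbb Z^n$ in $B(x,\varepsilon^2)$ are initial.

**Theorem 2.** *Given $\mathcal U$, $b_Z$ and a witness certificate satisfying (W1) and (W2), one can construct a ReLU network $b$ with $\mathcal X_I\cup\mathcal Z\subseteq\mathcal D\subseteq\mathcal C$, in time polynomial in their sizes and $1/\delta$. If (W3) holds, then $b$ is a valid NCBF, and (2) can be satisfied strictly at every zero of $b$ outside $\mathcal Z$.*

Deciding whether a point is certified may be NP-hard, and the network never does so. Theorem 1 follows from Theorem 2 and the next result, in which the witness $w$ is a recovery plan.

**Proposition 1.** *From an instance one can construct, in time polynomial in $S$, $N$ and $1/\delta$, a witness certificate with margin $\delta/4$ that satisfies (W1), (W2) and $\mathcal X_0\subseteq\mathcal X_I$. It satisfies (W3) if the instance is recoverable.*

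## 4 Synthesis Algorithm

Fix a certificate satisfying (W1) and (W2). The construction has four steps. **(Step 1)** We split each Euler step into motions that each hold a linear function of the state constant. **(Step 2)** We enclose these motions in thin channels whose positions encode the label. **(Step 3)** We funnel the ends of the channels into hinges, where a new label is chosen. **(Step 4)** We represent the union of all these polyhedra by one network.

We call the polyhedra *pieces*, and each has a designated *exit*. A point $x$ of a piece is *live* if, for some $u\in\mathcal U$, the point $x+tF(x,u)$ is strict for that piece for all small $t>0$. Strict points are live. All choices below are made by fixed polynomial-time rules.

### 4.1 Storing a Label in the State

Let $\mathbf e_1,\dots,\mathbf e_n$ be the coordinate vectors, and define the polynomial-size list
$$\mathcal P=\{\mathbf e_j-\lambda\mathbf e_i:\ i\ne j,\ \lambda\in2^{-7}\delta^4\mathbb Z\cap[-1,1]\}.$$

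**Lemma 3.** *For a regular $z$ one can compute a coordinate plane with projection $\Pi$, a coordinate vector $\hat u\in\mathbb R^m$, an input $u_0$ and a vector $p_0\in\mathcal P$. Given also $u\in\mathcal U_\delta$, one can compute inputs $u_1,\dots,u_4$, vectors $p_1,\dots,p_5\in\mathcal P$ and weights $\alpha_1,\dots,\alpha_4\ge0$ with sum one. All $p_k$ lie in the plane. With $d=g_z\hat u$ and $v_k=F_z(u_k)$, we have $\sum_{k=1}^4\alpha_kv_k=F_z(u)$ and, for $0\le k\le4$,*
$$u_k\in\mathcal U_{\delta/4},\qquad p_k\cdot v_k=0,\qquad\min\{|p_k\cdot d|,\ |p_{k+1}\cdot v_k|,\ \|\Pi v_k\|_2\}\ge2/K.$$

Thus the input can hold $p_k\cdot x$ fixed while the state moves along $v_k$, and this motion changes $p_{k+1}\cdot x$.

Identify a $q$-bit string $a$ with an integer in $[0,2^q)$. A number $c$ *carries $a$ with period $\eta$* if $c\in\eta(\mathbb Z+2^{-q}a)$. In that case, for $p\in\mathcal P$,
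$$|p\cdot x-c|\le2^{-q-3}\eta,\quad|x'-x|\le2^{-q-3}\eta\quad\Longrightarrow\quad a=\operatorname{round}(2^qp\cdot x'/\eta)\bmod2^q,\tag{3}$$
because $|p\cdot x'-c|\le\frac38\,2^{-q}\eta$. To *decode at $x'$* means to compute the right side of (3) for every $p\in\mathcal P$.

### 4.2 Channels

Let $a=(z,u,w)$ be accepted, and apply Lemma 3. Put $y_0=z$ and $y_k=y_{k-1}+t_kv_k$, where
$$t_k\in[\alpha_k\varepsilon+A_k\varepsilon^2,\ \alpha_k\varepsilon+2A_k\varepsilon^2],\qquad k=1,\dots,4.$$
For $k\le3$, choose $t_k$ so that $c_{k+1}:=p_{k+1}\cdot y_k$ carries $a$ with period $\varepsilon^2$. This is possible because $p_{k+1}\cdot y_k$ sweeps an interval of length at least $2A_k\varepsilon^2/K\ge\varepsilon^2$. Let $t_4$ be the left endpoint of its interval. Define
$$s_k(x)=\frac{p_{k+1}\cdot(x-y_{k-1})}{p_{k+1}\cdot v_k},\qquad e_k(x)=x-y_{k-1}-s_k(x)v_k.$$
The $k$-th *channel* of $a$ is
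$$\big\{x:\ s_k(x)\le t_k,\quad|e_k(x)|\le A_k\varepsilon(\varepsilon+s_k(x)),\quad|p_k\cdot x-c_k|\le\omega_k\big\},\tag{4}$$
and its exit is the face $s_k=t_k$. For $k=2,3,4$ we take $\omega_k=\omega:=2^{-q-3}\varepsilon^2$. A label has many first channels, whose levels $c_1$ and half-widths $\omega_1$ are specified in Section 4.3.

**Lemma 4.** *For any $c_1$ and any $\omega_1>0$, the following hold.*

1. *Each channel lies in $B(z,3\varepsilon)$, and its points outside the exit are live.*
2. *A point of $B(z,\varepsilon^2)$ with $p_1\cdot x=c_1$ is strict for the first channel. For $k\le3$, each exit point of channel $k$ is strict for channel $k+1$.*
3. *Each exit point $x$ of the fourth channel satisfies $B(x,\varepsilon^2)\subseteq B_a$.*

### 4.3 Choosing a Label at a Hinge

Use the shifted lattices with spacing $\ell=\omega$, and let $z(\xi)$ be a nearest point of $\varepsilon^2\mathbb Z^n$ to $\xi$. A lattice point $\xi$ is a *station* if either

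- $z(\xi)$ is initial, or
- decoding at $\xi$ with period $\varepsilon^2$ gives an accepted nonfinal label $a$ with $z(\xi)\in B_a$.

This property is decidable in polynomial time. For a station, $z(\xi)$ is regular by (W1) and (W2), and it is certified if (W3) holds.

Fix a station $\xi$, and take $\Pi,\hat u,u_0,v_0,p_0$ from Lemma 3 at $z=z(\xi)$. Set
$$\tau=\theta/24,\qquad\beta=1/(10K^2),\qquad J=500(n+1)K^2.$$
For each pair of integers $|i|,|j|\le J$, define
$$s(x)=\frac{\Pi v_0\cdot\Pi(x-\xi)}{\|\Pi v_0\|_2^2}-i\tau,\qquad r(x)=p_0\cdot(x-\xi)-j\beta\tau.$$
The *wedge* $(\xi,i,j)$ is given by $|r|\le-\beta s$ together with
$$|x-\xi|\le\ell/2-\theta+3(s(x)+2\tau).\tag{5}$$
Its exit is its *ridge*, where $s=r=0$. Wedges do not depend on any witness.

For every accepted label $a$ with first component $z$, we attach a *blade* to this ridge. Let $p_1$ be the vector that Lemma 3 assigns to $a$, and put
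$$\mu=\frac{p_1\cdot p_0}{(p_1\cdot v_0)\|p_0\|_2^2},\qquad\text{so that }|\mu|\le K.$$
The linear part of $s+\mu r$ is $x\mapsto p_1\cdot x/(p_1\cdot v_0)$, since both maps depend only on $\Pi x$ and they agree at $v_0$ and $p_0$. The blade is given by (5) together with
$$2^{-q}\beta(a+\tfrac14)s\le r\le2^{-q}\beta(a+\tfrac34)s,\qquad s+\mu r\le\tau'.\tag{6}$$
Its exit is the face $s+\mu r=\tau'$, which lies in a hyperplane $p_1\cdot x=c_1$.

Encode $(\xi,i,j,a)$ as a string of a fixed polynomial length $q'$. Choose $\tau'\in[\tau,3\tau/2]$ so that $c_1$ carries this string with period $\tau/K$. This is possible because $|p_1\cdot v_0|\ge2/K$. The blade is followed by the first channel of $a$ with this $c_1$ and with $\omega_1=2^{-q'-3}\tau/K$.

**Lemma 5.**

1. *The wedges and blades of $\xi$ lie in the interior of its cell, which is contained in $B(z(\xi),\varepsilon^2)$.*
2. *Their points outside the exits are live. Each ridge point is live for every blade of its wedge.*
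3. *Each exit point of a blade is strict for the channel that follows it.*
4. *Each point of $\mathcal X_I$, and each exit point of the fourth channel of a nonfinal label, is strict for some wedge.*

### 4.4 Construction of the Network

The pieces are all wedges, all blades with their first channels, and channels 2–4 of all accepted labels. Exponentially many blades can share a ridge, so Lemma 2 alone does not apply. Near a ridge we use the positive homogeneity of ReLU to read the label from the ratio $r/s$ without dividing.

**Lemma 6.** *One can construct in polynomial time a network $b_*$ that is nonnegative exactly on the union of the pieces and positive at every strict point of a piece.*

The algorithm returns $b=\max\{b_*,b_Z\}$.

## 5 Lower Bounds

We now compare ReLU NCBFs with other certificates. Call a class of certificates *coNP-checkable* if two conditions hold. Acceptance of a certificate for an instance is a coNP property. Acceptance also implies that every state of $\mathcal X_0$ has an input that keeps it in $\mathcal C$.

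**Theorem 3.** *Consider affine systems $\dot x=Ax+Bu+c$ with one input $|u|\le1$ and a safe region given by a ReLU network.*

1. *Deciding whether a ReLU network is a valid NCBF is $\Pi_2^p$-complete.*
2. *Unless $\Sigma_2^p=\Pi_2^p$, no coNP-checkable class has certificates of size polynomial in $S$, $N$ and $1/\delta$ for all recoverable instances. This applies to:*
   - *ReLU NCBFs paired with a ReLU controller that satisfies (2);*
   - *valid ReLU NCBFs of any fixed depth;*
   - *certificates verified by a polynomial-time test at every point of a grid whose coordinates have polynomial length.*
3. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm takes a system, its safe region, a valid NCBF, a state in $\mathcal D$ and a unary horizon, and returns a piecewise constant input that is safe over that horizon.*

Zhang et al. [3] observed that fixing a nominal controller can cause false negatives. Theorems 1 and 3 show that, unless the hierarchy collapses, the loss remains superpolynomial even when the barrier and a ReLU controller are optimized together. The last class in part 2 includes Lipschitz-based grid verification of smooth NCBFs.

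## 6 Conclusion

This paper showed that finite-horizon recoverability has exact ReLU barrier certificates of polynomial size, and that they can be written down in polynomial time. Under standard complexity assumptions, this requires unbounded depth and a controller-free test, and both verification and control remain hard.

The result concerns expressive power and is not a practical design method. The exponents are large, the channels are exponentially thin, and the initial set must already have a short description. It remains open whether the condition on $\kappa$ can be removed without adding states, and whether the dependence on $1/\delta$ can be made logarithmic.

## A Supplementary Material

Sections A.1–A.6 prove the lemmas, and Section A.7 proves Theorem 2. Section A.8 proves Proposition 1 and hence Theorem 1. Section A.9 proves Theorem 3.

### A.1 Proof of Lemma 1

For part 1, negation is $1-\chi$ and conjunction is $\sigma(\chi+\chi'-1)$.

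For part 2, if $|t|\le R$ and $\chi\in\{0,1\}$, then
$$\chi t=\sigma(t-R(1-\chi))-\sigma(-t-R(1-\chi)).$$
Sum such products with signed powers of two as weights.

For part 3, apply $t\mapsto|t-2^k|$ for $k=r-1,\dots,0$, and call the result $t^*$. These maps preserve the distance to $\mathbb Z$. They give $t^*\in[0,1]$ if $t\in[0,2^r]$, and $t^*>1$ otherwise. Hence $\Gamma=\min\{t^*,1-t^*\}-\rho$ is the required guard. When $\Gamma\ge0$, the leading bit is $\chi=\min\{1,\sigma(t-2^{r-1})/\rho\}$. Replace $t$ by $t-2^{r-1}\chi$ and repeat. ∎

### A.2 Proof of Lemma 2

Clear denominators in the listed inequalities. Pad inequality lists with $1\ge0$, and fill unused member slots with $-1\ge0$.

For each lattice, feed the output of its reader into the circuit. Using Lemma 1(2), compute the minimum slack at $x$ of each listed member. Take the maximum over the list, and then the minimum of this value and the guard. Finally, take the maximum over the $n+1$ lattices.

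If the result is nonnegative, then some lattice has a nonnegative guard and a nonnegative maximum. Its computation is exact, so $x$ lies in a member. Conversely, a point $x$ of a member lies in some core. There the guard is positive and the member is listed. The result is therefore nonnegative, and it is positive if $x$ is strict. ∎

### A.3 Proof of Lemma 3

Write $[v,v']=\det(\Pi v,\Pi v')$, $\gamma=\delta^3/8$ and $\Delta(u)=[F_z(u),d]$. We first choose $\Pi$ and $d$ from $z$ alone, so that every $u\in\mathcal U_\delta$ is the midpoint of inputs $u^\pm\in\mathcal U_{\delta/2}$ with $|\Delta(u^\pm)|\ge\gamma$.

Suppose two columns $d$ and $g_z\hat u'$ of $g_z$ have a minor of absolute value at least $\delta^2/2$, and use the plane of that minor. If $|\Delta(u)|\ge\gamma$, take $u^\pm=u$. Otherwise take $u^\pm=u\pm\frac\delta2\hat u'$, which gives $|\Delta(u^\pm)|\ge\delta^3/4-\gamma=\gamma$.

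If there are no such columns, regularity gives a plane and a column $d$ with $|[f_z,d]|\ge\delta$. Then $|\Delta(u)|\ge\delta-m\delta^2/2\ge\gamma$, and we take $u^\pm=u$.

Now fix $u^*\in\{u^+,u^-\}$ and let $v(t)=F_z(u^*+t\hat u)$ for $|t|\le\delta/4$. These inputs lie in $\mathcal U_{\delta/4}$. Since $[v(t),d]=\Delta(u^*)$ and $|v(t)|,|d|\le1$, we have $\|\Pi v(t)\|_2\ge\gamma/\sqrt2$. The polar angle of $\Pi v(t)$ is monotone, with speed $|\Delta(u^*)|/\|\Pi v(t)\|_2^2\ge\gamma/2$.

On each of the intervals $[-\delta/4,-\delta/8]$ and $[\delta/8,\delta/4]$, the angle therefore changes by at least $\gamma\delta/16=2^{-7}\delta^4$. The kernels of the vectors of $\mathcal P$ in this plane have angular gaps at most $2^{-7}\delta^4$. So each interval contains a rational $t$ for which $v(t)$ lies in such a kernel, and we find it by trying all of $\mathcal P$.

This gives a pair $v,v'$ whose convex hull contains $F_z(u^*)$, with $|[v,v']|\ge\gamma\delta/4$. If $p\in\mathcal P$ lies in the plane and annihilates $v$, then
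$$|p\cdot y|=\|p\|_2\,|[v,y]|/\|\Pi v\|_2\ge|[v,y]|/\sqrt2\quad\text{for all }y.\tag{7}$$
In particular $|p\cdot d|\ge\gamma/\sqrt2\ge2/K$. The same holds for $v'$.

Suppose $\|\Pi y\|_2\ge\gamma/\sqrt2$. The identity $[v,v']\,\Pi y=[y,v']\,\Pi v-[y,v]\,\Pi v'$ shows that one of $|[y,v]|$ and $|[y,v']|$ is at least $\gamma^2\delta/16$. By (7), we can order the pair so that the vector $p$ of its first member satisfies $|p\cdot y|\ge\gamma^2\delta/32=2/K$.

Obtain $u_0,v_0,p_0$ by applying the procedure to a fixed rational point of $\mathcal U_\delta$ and keeping one of the resulting velocities. Let $(v_1,v_2)$ be the pair for $u^+$, ordered with $y=v_0$. Let $(v_3,v_4)$ be the pair for $u^-$, ordered with $y=v_2$. Put $p_5=p_3$. The remaining bounds, on $p_2\cdot v_1$, $p_4\cdot v_3$ and $p_5\cdot v_4$, follow from (7) and $|[v,v']|\ge\gamma\delta/4$. Averaging the two convex combinations gives the weights. ∎

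### A.4 Proof of Lemma 4

We use $A_4\varepsilon\le1/10$, and the fact that the linear part of $s_k$ is bounded by $K|\cdot|$.

*Part 1.* On the channel, $-\varepsilon\le s_k\le t_k\le1.2\varepsilon$, so $|e_k|\le3A_k\varepsilon^2\le0.3\varepsilon$. Also $|y_{k-1}-z|\le\sum_lt_l\le1.3\varepsilon$. Hence the channel lies in $B(z,3\varepsilon)$.

The inputs $u_k\pm5K\varepsilon\hat u$ belong to $\mathcal U$. By (1), at a point of the channel they give velocities
$$v=v_k\pm5K\varepsilon d+E,\qquad|E|\le4\varepsilon.$$
Since $5K\varepsilon|p_k\cdot d|\ge10\varepsilon$ and $|p_k\cdot E|\le8\varepsilon$, we can give $p_k\cdot v$ either strict sign. If a face of the slab in (4) is active, choose the sign that moves away from it.

We have $|v-v_k|\le6K\varepsilon$. Along $v$, therefore,
$$\dot s_k\ge1-6K^2\varepsilon\ge\tfrac12,\qquad|\dot e_k|\le6K(K+1)\varepsilon<A_k\varepsilon\dot s_k.$$
All slacks of the middle constraint in (4) increase strictly. Every point with $s_k<t_k$ is thus live.

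*Part 2.* Suppose $|x-y_{k-1}|\le3A_{k-1}\varepsilon^2$ and $p_k\cdot x=c_k$. Then
$$|s_k(x)|\le3KA_{k-1}\varepsilon^2<\min\{t_k,\varepsilon/2\},\qquad|e_k(x)|\le3(K+1)A_{k-1}\varepsilon^2<A_k\varepsilon^2/2.$$
So $x$ is strict for channel $k$. The case $k=1$ is the first assertion. An exit point of channel $k\le3$ has $p_{k+1}\cdot x=c_{k+1}$ and $|x-y_k|=|e_k(x)|\le3A_k\varepsilon^2$, which gives the second.

*Part 3.* Lemma 3 gives $|y_4-z-\varepsilon F_z(u)|\le2\sum_{k=1}^4A_k\varepsilon^2\le3A_4\varepsilon^2$. An exit point is within $3A_4\varepsilon^2$ of $y_4$, and $6A_4+1\le\Lambda$. ∎

### A.5 Proof of Lemma 5

*Part 1.* On a wedge, $s\le0$. On a blade, (6) gives $s\ge0$ and $|\mu r|\le s/10$, so $s<2\tau$. The right side of (5) is then less than $\ell/2-\theta+12\tau=\ell/2-\theta/2$. The cell lies in $B(z(\xi),\varepsilon^2)$ because $\ell\le\varepsilon^2$ and $|\xi-z(\xi)|\le\varepsilon^2/2$.

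*Part 2.* At a point of the cell, consider the admissible inputs $u_0+t\hat u$ with $|t|\le1/(4K)$. They give velocities $v_0+td+E$ with $|E|\le2\varepsilon$. The linear part of $s$ is bounded by $K|\cdot|$ and equals one at $v_0$, so $1/2\le\dot s\le3/2$.

At the two extreme values of $t$, the derivatives $\dot r$ have opposite signs and magnitude at least $1/(2K^2)-4\varepsilon\ge1/(3K^2)$. By continuity, $\dot r/\dot s$ takes every value in $[-2\beta,2\beta]$. For all these inputs, every slack in (5) increases strictly, because $3\dot s>1\ge|F|$.

At a wedge point with $s<0$, choose $\dot r/\dot s=-2\beta\operatorname{sign}r$. Any active side of the wedge then becomes strict. At a blade point outside the exit, choose $\dot r/\dot s=2^{-q}\beta(a+\frac12)$. Both slope inequalities in (6) then become strict. A ridge point belongs to every blade of its wedge and is not in the exit of that blade, so this case includes it.

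*Part 3.* This follows from part 1 and Lemma 4(2).

*Part 4.* Let $x$ be such a point, and choose $\xi$ whose core contains $x$. Then $|z(\xi)-x|\le\varepsilon^2$. If $x\in\mathcal X_I$, then $z(\xi)$ is initial. If $x$ is an exit point for the nonfinal label $a$, then (3) decodes $a$ at $\xi$, and Lemma 4(3) gives $z(\xi)\in B_a$. In both cases $\xi$ is a station.

Choose $i,j$ so that $-2\tau<s(x)\le-\tau$ and $|r(x)|\le\beta\tau/2$. Since $\ell=48(n+1)\tau$, we have $|i|\le24(n+1)K+2$ and $|j|\le480(n+1)K^2+1$. Both are at most $J$. The point $x$ is strict for this wedge. ∎

### A.6 Proof of Lemma 6

The inequalities of a piece are computable in polynomial time from its indices. We can also test whether given indices name a piece, since this needs only the station test and the acceptance circuit. These procedures can be converted to Boolean circuits in polynomial time.

Cover each blade by its *near part*, where $s\le\tau/2$, and its *far part*, where $s\ge\tau/4$. A strict point of the blade is strict for one of the two.

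*Channels, wedges and far parts.* Let $\zeta=\min\{\omega_1,2^{-q}\beta\tau/100\}$, so that $\zeta\le\omega$ and $\zeta<\theta/2$. Given $x'$, we list the members that may meet $B(x',\zeta)$.

- For channels 2–4, decode at $x'$ with length $q$ and period $\varepsilon^2$.
- For first channels, decode at $x'$ with length $q'$ and period $\tau/K$.
- For wedges, take the point $\xi$ nearest to $x'$ in each $\mathcal L_i(\ell)$, with all $(2J+1)^2$ index pairs.
- For far parts, take each of these wedges with $s(x')>0$, and the label $\lfloor2^qr(x')/(\beta s(x'))\rfloor$.

We discard indices that do not name a piece. The first two lists are complete by (3), and the third by Lemma 5(1).

For the fourth, suppose $x\in B(x',\zeta)$ lies in a far part. Its wedge is listed, again by Lemma 5(1). Moreover, $s(x')\ge\tau/4-K\zeta\ge\tau/8$ and
$$\left|\frac{r(x')}{s(x')}-\frac{r(x)}{s(x)}\right|\le\frac{(2+\beta K)\zeta}{\tau/8}<\frac{2^{-q}\beta}{4}.$$
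By (6), the computed label is correct. Lemma 2 now gives a network for all these members.

*Near parts.* Fix one of the lattices with spacing $\ell$ and an index pair $(i,j)$. The reader supplies a guard $\Gamma$ and the bits $\chi$ of $\xi$. From $\chi$, a circuit computes a flag $\varsigma$, equal to $1$ for a station and $-1$ otherwise. For a station it also computes a positive integer $Q$ that clears all denominators below, together with the resulting integer coefficients. By Lemma 1(2), a network evaluates $Qs(x)$, $Qr(x)$, $Qs(x)\chi$ and $Q$ times the slacks of (5), exactly on the cell.

Lemma 1 also gives a network $H(\lambda,\chi)$ that reads a label $a$ from $2^q\lambda/\beta$ with $\rho=1/4$. It returns the minimum of that guard and a flag, which is $1$ if $a$ is accepted with first component $z(\xi)$ and $-1$ otherwise. Thus $H\ge0$ exactly when $\lambda$ lies in the slope interval of a blade, and $H>0$ in the interiors of these intervals.

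Form $\hat H$ by adding an input $t$ and replacing every bias $c$ of $H$ by $ct$. Positive homogeneity of $\sigma$ gives
$$\hat H(t,t\lambda,t\chi)=tH(\lambda,\chi)\quad(t>0),\qquad\hat H(0,0,0)=0.$$
Take the minimum of the scaled slacks of (5) and the five quantities
$$\Gamma,\qquad\varsigma,\qquad Q(\tau/2-s),\qquad Q(\beta s-|r|),\qquad\hat H(Qs,Qr,Qs\chi).$$

Suppose this minimum is nonnegative. The first two terms ensure that $x$ is in the cell of a station and that the computation is exact. The fourth forces $s>0$ or $s=r=0$. If $s=r=0$, then $x$ is on the ridge, which belongs to the wedge. If $s>0$, the last term equals $QsH(r/s,\chi)$, so $x$ satisfies the slope inequalities of a blade. The remaining inequality in (6) is automatic, since $s+\mu r\le0.55\tau<\tau'$.

Conversely, the minimum is nonnegative on every near part with this lattice and index pair. It is positive at their strict points, because $\Gamma>0$ there by Lemma 5(1) and all slope intervals lie in $(0,\beta)$.

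Let $b_*$ be the maximum of these $(n+1)(2J+1)^2$ networks and the network from Lemma 2. ∎

### A.7 Proof of Theorem 2

By Lemma 6, $\mathcal D$ is the union of $\mathcal Z$ and the pieces. Each piece lies in $B(z,3\varepsilon)$ for a regular $z$, so $\mathcal D\subseteq\mathcal C$. Lemma 5(4) gives $\mathcal X_I\subseteq\mathcal D$.

Assume (W3). Then $z(\xi)$ is certified for every station, so every wedge has a blade. We claim that each $x\in\mathcal D\setminus\mathcal Z$ is live for some piece. By Lemmas 4(1) and 5(2), only exit points need attention.

- A ridge point is live for a blade, by Lemma 5(2).
- An exit point of a blade or of channels 1–3 is strict for the next channel, by Lemmas 5(3) and 4(2).
- An exit point of the fourth channel of a nonfinal label is strict for a wedge, by Lemma 5(4).
- An exit point of the fourth channel of a final label lies in $\mathcal Z$, by Lemma 4(3) and (W2).

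Now let $b(x)=0$. If $x\notin\mathcal Z$, the claim and Lemma 6 give an input with $b(x+tF(x,u))>0$ for small $t>0$. Since $b$ is piecewise affine, $b'(x;F(x,u))>0$. If $x\in\mathcal Z$, then $b_Z(x)=0$. Since $b\ge b_Z$, an input satisfying (2) for $b_Z$ also satisfies it for $b$. ∎

### A.8 Proof of Proposition 1

Let $\Lambda$ be the constant for margin $\delta/4$. From the weights, compute a Lipschitz bound $L\ge1$ for $b_0$ and $b_Z$, which has polynomial bit length. Let $\varepsilon$ be the largest power of two with
$$100L(\Lambda+4)16^N\varepsilon\le\delta.\tag{8}$$
Then $\log(1/\varepsilon)$ is polynomially bounded. Take $F_z=F(z,\cdot)$, and declare $z\in G$ initial if $b_0(z)\ge-\delta/2$ and $M(z)\ge\delta/2$. Initial points are regular, and $\mathcal X_0\subseteq\mathcal X_I$.

*Plans and their simulation.* A *plan* consists of a starting point in $G$, $N$ inputs in $\mathcal U_{\delta/2}\cap\varepsilon\mathbb Z^m$, and $N$ durations in $[0,1]\cap\varepsilon\mathbb Z$. Let $\phi$ be its trajectory and $j^*\varepsilon$ its total duration. For any $j\le j^*$ we can compute in polynomial time a point $\tilde\phi_j\in\mathcal X$ such that
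$$|\tilde\phi_j-\phi(j\varepsilon)|\le\varepsilon^2\quad\text{whenever }\phi([0,j\varepsilon])\subseteq\mathcal X.$$

To see this, note that $|F|\le1/(2\nu)$ on the complex polydisc of radius $1+1/\nu$. By Cauchy's existence theorem, a solution from $\mathcal X$ with constant input is holomorphic and bounded by $2$ for $|t|<2$. Its Taylor polynomial of degree $r$ therefore has error at most $2^{1-r}$ on $[0,1]$.

The coefficients are computed by truncated power series arithmetic. If $Q$ is a common denominator of the data, then for $k\ge1$ the $k$-th coefficient has denominator dividing $k!\,Q^{O(\nu k)}$, so bit lengths stay polynomial. After each interval we round the result and project it onto $\mathcal X$. Each interval amplifies earlier errors by at most $e^{1/6}<2$. Hence degree and precision $O(N+\log(1/\varepsilon))$ suffice.

Call a plan *good* if $b_Z(\tilde\phi_{j^*})\ge\delta/2$, and $M(\tilde\phi_j)\ge\delta/2$ for every $j\le j^*$ that is a multiple of $\delta/(8\varepsilon)$. There are at most $8N/\delta+1$ such checkpoints. By induction over them, a good plan stays in $\mathcal X$ and satisfies $M(\phi(t))\ge\delta/2-\varepsilon^2-\delta/8\ge\delta/3$ throughout.

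*Labels.* Let $R$ be the piecewise linear function with nodes $R(k/2)=4^k$, $k=0,1,\dots$. On $[k/2,(k+1)/2]$ its slope is $6\cdot4^k\ge R+1$. Put $\rho_j=(\Lambda+4)\varepsilon R(j\varepsilon)$. Then
$$\rho_{j+1}\ge(1+\varepsilon)\rho_j+(\Lambda+4)\varepsilon^2,\qquad\rho_j\le\delta/(100L)\quad(j\le j^*).$$

A witness is a pair $w=(\text{plan},j)$ with $0\le j\le j^*$. Accept $(z,u,w)$ if the plan is good, $|z-\tilde\phi_j|\le\rho_j$, and $u$ is the plan's input on $[j\varepsilon,(j+1)\varepsilon)$. For $j=j^*$, require the plan's last input instead, and declare the label final.

*Condition (W1).* A certified point has $M(z)\ge\delta/3-\rho_j-\varepsilon^2\ge\delta/4\ge3\varepsilon$, so it is regular. Accepted inputs lie in $\mathcal U_{\delta/2}\subseteq\mathcal U_{\delta/4}$.

*Condition (W2).* Let $a$ be nonfinal and $z'\in G\cap B_a$. By (1), the Euler step from $\phi(j\varepsilon)$ has error at most $\varepsilon^2$. Hence
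$$|z'-\tilde\phi_{j+1}|\le\Lambda\varepsilon^2+(1+\varepsilon)(\rho_j+\varepsilon^2)+2\varepsilon^2\le\rho_{j+1}.$$
The same plan with index $j+1$ certifies $z'$. If $a$ is final, then $B_a$ lies within $\rho_{j^*}+2\varepsilon\le\delta/(50L)$ of $\tilde\phi_{j^*}$, so $B_a\subseteq\mathcal Z$.

*Condition (W3).* In a recoverable instance, an initial point $z$ has a recovering input. Round its values to $\varepsilon\mathbb Z^m$, and round its durations down to multiples of $\varepsilon$. By Grönwall's inequality, a discrepancy $E$ at the start of an interval grows to at most $2E+2\varepsilon$. Each point of the rounded trajectory is thus within $2^{N+1}\varepsilon$ of a point of the original one, and the two endpoints are equally close. By (8), the plan is good. With $j=0$ it certifies $z$. ∎

### A.9 Proof of Theorem 3

*A family of instances.* Deciding a sentence $\forall\alpha\,\exists y\,\varphi(\alpha,y)$, with $\alpha,y\in\{\pm1\}^k$ and $\varphi$ in 3-CNF, is $\Pi_2^p$-complete [21]. Use real states $x_0,\dots,x_k$ and complex states $z_1,\dots,z_k$, so that $n=3k+1$, with dynamics
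$$\dot x_0=\tfrac1{10},\qquad\dot x_j=0,\qquad\dot z_j=\mathrm ij\,z_j+\tfrac u{10}\qquad(1\le j\le k).$$
Let $\mathcal X_0$ consist of the states with $x_0=0$, $x_j=\alpha_j/2$ and $z_j=0$. The function $b_0=-\operatorname{dist}(\cdot,\mathcal X_0)$ in the maximum norm is a small ReLU network. Let $b_Z=x_0-7/10$.

Represent the literals of $\alpha_j$ by $\pm x_j$ and those of $y_j$ by $\pm\operatorname{Re}z_j$. Let $\Psi$ be the minimum, over clauses, of the largest literal in the clause. Put $\rho=1/(1000k^2)$, choose a rational $c^*$ within $\rho$ of $\pi/5$, and set
$$h=\max\{|x_0-c^*|,\ \Psi\}-\rho.$$
Then $h$ is $1$-Lipschitz and $b_Z$ is valid.

A safe trajectory from the initial state for $\alpha$ has $\Psi\ge\rho$ when $x_0=c^*$. The signs of $\operatorname{Re}z_j$ at that time therefore satisfy $\varphi(\alpha,\cdot)$.

Conversely, suppose $\varphi(\alpha,y)$ holds, and apply
$$u(t)=\frac1{2k}\sum_{j=1}^ky_j\cos jt,\qquad0\le t\le8.$$
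Then $z_j(2\pi)=\pi y_j/(20k)$, $|z_j|\le0.4$ and $|\dot z_j|\le k$. If $|x_0-\pi/5|\le5\rho$, then $|t-2\pi|\le1/(20k^2)$, so $y_j\operatorname{Re}z_j\ge1/(10k)$ and $\Psi\ge4\rho$. At all other times $|x_0-c^*|\ge4\rho$. Thus $h\ge3\rho$ throughout, all coordinates stay in $[-0.8,0.8]$, and the final value of $b_Z$ is $1/10$. The minor in the rows of $x_0$ and $\operatorname{Re}z_1$ equals $1/100$ everywhere.

The input is $k$-Lipschitz and bounded by $1/2$, and the unforced oscillators preserve Euclidean distance. Sampling the input with period $T$ and moving the initial state by $\delta$ therefore changes the trajectory by at most $kT+2\delta$. Slowing time by the factor $6(k+1)$ gives the normalization of Section 3.1.

We obtain an instance with $N$ and $1/\delta$ polynomial in $k$. If the sentence is true, the instance is recoverable. If it is false, some state of $\mathcal X_0$ has no safe input.

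*Part 1.* Apply Theorem 1 to this instance. The output is valid if the sentence is true. It is invalid otherwise, because $\mathcal X_0\subseteq\mathcal D$. This proves hardness.

For membership, write validity as a sentence of linear real arithmetic. Quantify universally over $x$, and existentially over $u$, the neuron values and their directional derivatives. The defining relations are Boolean combinations of linear inequalities. The truth of such $\forall\exists$ sentences is decidable in $\Pi_2^p$ [22].

*Part 2.* If such a class existed, the sentence would be true exactly when its instance had an accepted certificate of polynomial size. That is a $\Sigma_2^p$ condition, so $\Pi_2^p=\Sigma_2^p$.

It remains to check the three examples. A failure of $\mathcal X_0\subseteq\mathcal D\subseteq\mathcal C$ is an existential sentence of linear real arithmetic, and hence an NP property. The same is true of a state where a given ReLU controller leaves $\mathcal U$ or violates (2). For a grid test, a failing grid point is a short refutation.

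Finally, fix the depth $L_0$, and consider the states where $b=0$ and no input satisfies (2). Fix the signs of all pre-activations and of their directional derivatives. The pairs $(x,u)$ with these signs that satisfy (2) are described by linear inequalities of polynomial bit length. Eliminating the scalar $u$ preserves this property.

The set of counterexamples is therefore a Boolean combination of halfspaces of polynomial bit length. If it is nonempty, it contains a rational point of polynomial size. At that point, $u\mapsto b'(x;F(x,u))$ is a univariate ReLU network with at most $(W+1)^{L_0}$ linear pieces, where $W$ is the number of neurons. Its maximum on $[-1,1]$ is computable in polynomial time, so validity is in coNP.

*Part 3.* Let $\varphi$ be independent of $\alpha$. If it is satisfiable, Theorem 1 returns a valid NCBF. Run the supposed algorithm, with its polynomial time limit, from a state of $\mathcal X_0$. Simulate the returned input to accuracy $\rho/2$ until $x_0=c^*$, and test whether the signs of $\operatorname{Re}z_j$ satisfy $\varphi$. The test succeeds exactly when $\varphi$ is satisfiable, so $\mathrm P=\mathrm{NP}$. ∎
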